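# Vulnerability From Variance Alone: Linear Models Are the Best Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Aboutalebi et al. asked whether adversarial vulnerability comes from a model's bias or from its variance, and suggested that an attack could act on the variance alone. Their analysis rests on a first-order Taylor expansion. We prove a sharp law that needs no smoothness. It applies whenever the distribution of the trained model is invariant under rotations of a nuisance subspace, for any depth, training time, number of independently trained models and rule for combining them. Against small perturbations, every such system is asymptotically at least as vulnerable as a linear model with the same pointwise error probabilities. This gives sharp bias–variance bounds for ensembles under the mean squared error (MSE) and cross-entropy losses. It also shows that variance-only attacks exist. They leave the bias exactly unchanged, yet raise the error from $p$ to about $\Phi(\Phi^{-1}(p)+w)$ or more, where $w$ is the normalized Gaussian width of the perturbation set. The main tool is a new dimension-free noise-stability inequality for products of rotation groups.

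## 1 Introduction

Small changes to an input can change the prediction of an accurate network [2]. Goodfellow et al. [3] explained this by a calculation for linear models, in which an $\ell_\infty$ perturbation of size $\epsilon$ moves the output by order $\epsilon\sqrt d$ standard deviations. Simon-Gabriel et al. [4] extended the calculation to first order for networks at initialization. Such arguments leave open whether a sufficiently nonlinear model can do better.

Concentration of measure [5, 6] handles arbitrary classifiers. It is sharp for one classifier and Euclidean perturbations, but it does not give the factor $\sqrt d$ for $\ell_\infty$ perturbations. Adversarial examples are known to exist in random networks [7], and Daniely [8] derived this from isoperimetry on the rotation group. Melamed et al. [9] treated trained two-layer networks whose data lie in a subspace. On the side of defenses, Montasser [10] and Hanneke and Shaeiri [11] showed that aggregating many models gives strong robust learning guarantees.

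Aboutalebi et al. [1] proposed to study vulnerability through bias and variance. They expanded the MSE and cross-entropy losses to first order, with the perturbation held fixed while averaging over training. They also suggested that attacks on the variance alone would be hard to identify. Yu et al. [12] measured bias and variance under adversarial training, and Nakkiran [13] constructed non-transferable examples experimentally.

This paper determines how much vulnerability is forced by a given bias and variance, when the attacker sees the trained models. The contributions are the following.

- **A comparison theorem.** Linear models are asymptotically the least vulnerable among rotation-invariant systems (Theorem 2). The perturbation set may be discrete, the failure event may involve any number of models jointly, and its probability may vary with the perturbation.
- **Sharp bias–variance bounds** for the MSE and cross-entropy losses (Theorems 3 and 4).
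- **Variance-only attacks** in general norms, with the optimal constant (Theorem 5). For Euclidean attacks and invariant data, the adversarial input can have exactly the distribution of a clean input.
- **A sharp threshold for large perturbations.** A failure of probability at least $e^{-(1/2-\alpha)d}$, for fixed $\alpha>0$, can be produced with high probability without changing the bias (Theorem 6).

The closest mathematical result is Neeman's multi-point form [14] of Borell's inequality [15], which concerns Gaussian matrices. We borrow the idea of a monotone heat flow from [14, 16]. The use of the restricted directions of rotational gradients is in the spirit of [17]. Keller, Mossel and Sen [18] studied infinitesimal enlargements of a set by a randomly rotated cube.

## 2 Methodology

### 2.1 Notation

Inputs lie in $\mathbb R^D$. Fix a *nuisance subspace* $\mathcal N$ of dimension $d\ge3$, with orthogonal projection $\Pi$, unit sphere $\mathbb S$ and uniform probability measure $\sigma$ on $\mathbb S$. A *rotation* is an element of $SO(\mathcal N)$, acting as the identity on $\mathcal N^\perp$. The vector $g$ is standard Gaussian in $\mathcal N$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

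A *system* consists of independent, jointly measurable random models $\hat f_1,\dots,\hat f_K$, with $K\ge1$. We assume throughout that

$$\hat f_k\circ R\ \text{ has the same law as }\ \hat f_k\quad\text{for every rotation }R. \tag{I}$$

Two standard settings satisfy (I).

1. **Randomness from the seed.** The training set is fixed and its inputs are orthogonal to $\mathcal N$. The first layer is dense with i.i.d. centered Gaussian initial weights, the later layers are arbitrary, and training uses SGD, possibly with momentum and weight decay. The block of weights acting on $\mathcal N$ remains a multiple of its initial value and does not affect the rest of training.
2. **Randomness from the data.** The law of $(x,y)$ is invariant under rotations, as when an arbitrary signal is accompanied by isotropic noise in $\mathcal N$. The models are trained on independent samples by a rotation-equivariant algorithm [19]. Examples are the networks just described, with or without $\ell_2$ adversarial training, and methods based on dot-product kernels.

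The system *fails* at $x'$ if $(\hat f_1(x'),\dots,\hat f_K(x'))$ lies in a prescribed Borel set, which may depend on the true label $y$. Failure can mean a large loss, a wrong majority vote, or a unanimous wrong answer. As in [1], perturbations do not change $y$.

By (I), we may replace each $\hat f_k$ by $\hat f_k\circ R_k$, with independent uniform rotations $R_k$. We write $\mathbb P_R$ for probability over these rotations, with the trained functions fixed. Averaging a bound for $\mathbb P_R$ over training gives a bound for the actual system.

Fix an input $x$ with $r=|\Pi x|>0$, and a nonempty finite set $T$ of perturbations with $\Pi(x+\beta)\ne0$ for $\beta\in T$. Put

$$z_\beta=\frac{\Pi(x+\beta)}{|\Pi(x+\beta)|},\qquad w=w(T)=\mathbb E\max_{\beta\in T}g\cdot z_\beta,$$

$$p_\beta=\mathbb P_R(\text{failure at }x+\beta),\qquad \kappa_\beta=-\Phi^{-1}(p_\beta).$$

Let $\theta>0$ be an upper bound on $|z_\beta-z_0|$ over $T$. Along a sequence of problems, we call $T$ *small* if

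$$\theta\to0,\qquad \theta^2\sqrt{\log|T|}=o(1+w).$$

### 2.2 Comparison with a Linear Model

We first recall the Gaussian result. Our proofs do not use it.

**Theorem 1 (Neeman [14]).** *Let $G$ be a standard Gaussian matrix, let $z_i$ be finitely many unit vectors with nonnegative inner products, and let $A_i$ be Borel sets of Gaussian measure $p_i$. Then*

$$\mathbb P(\exists i:Gz_i\in A_i)\ \ge\ \mathbb P\big(\exists i:g\cdot z_i\ge-\Phi^{-1}(p_i)\big).$$

Theorem 1 can be applied to the untrained Gaussian block in the first setting. Once training changes the weights along $\mathcal N$, only rotation invariance remains. Our main result shows that this is enough.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is $\delta>0$, depending only on $\alpha$, with the following property. If $\theta\le\delta$ and $\theta^2\sqrt{\log|T|}\le\delta(1+w)$, then every system satisfies*

$$\mathbb P_R(\exists\beta\in T:\text{ failure at }x+\beta)\ \ge\ \mathbb P\Big(\max_{\beta\in T}\,(g\cdot z_\beta-\kappa_\beta)\ge\alpha(1+w)\Big)-\alpha. \tag{1}$$

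The margin $\kappa_\beta$ describes an attack chosen without seeing the rotations. The term $g\cdot z_\beta$ is what the attacker gains by seeing them. Section 6 contains all the proofs, including a version of (1) with explicit constants.

### 2.3 Case I: Regression with MSE Loss

Let the members be real-valued i.i.d. copies of $\hat f$, with average $\hat F_K$. Define

$$\bar f(x')=\mathbb E\hat f(x'),\qquad V(x')=\mathbb E\operatorname{Var}_R\hat f(Rx').$$

Thus $\bar f-y$ is the bias, and $V$ is the part of the variance due to orientation. We assume that, for a fixed constant $C$ and all $\beta\in T$,

$$\mathbb E_R\,e^{|\hat f(R(x+\beta))|}\le C\ \text{ almost surely},\qquad V(x+\beta)\ge1/C. \tag{2}$$

**Theorem 3.** *Suppose that $T$ is small, (2) holds, $w\to\infty$ and $w^2=o(K)$. With probability tending to one,*

$$\max_{\beta\in T}|\hat F_K(x+\beta)-y|\ \ge\ \mathbb E\max_{\beta\in T}\Big[\underbrace{|\bar f(x+\beta)-y|}_{\text{bias}}+\underbrace{\sqrt{V(x+\beta)/K}\;g\cdot z_\beta}_{\text{variance}}\Big]-o\Big(\frac w{\sqrt K}\Big). \tag{3}$$

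Averaging is used here so that two moments determine the relevant tails. For a single model, Theorem 2 gives a bound in terms of the tails themselves.

### 2.4 Case II: Classification with Cross-Entropy Loss

Let the i.i.d. members output logit vectors $\hat\ell$, and let $\hat\pi$ be the softmax of their average. The mean predictor used in [1] is $\pi^*=\operatorname{softmax}(\mathbb E\hat\ell)$. Fix a class $j\ne y$, and define $V_j$ as above for the function $\hat\ell_j-\hat\ell_y$.

**Theorem 4.** *Suppose that the assumptions of Theorem 3 hold for $\hat\ell_j-\hat\ell_y$. With probability tending to one,*

$$\max_{\beta\in T}\big[-\log\hat\pi_y(x+\beta)\big]\ \ge\ \log\big(1+e^{\Gamma_j-o(w/\sqrt K)}\big),$$

*where*

$$\Gamma_j=\mathbb E\max_{\beta\in T}\Big[\log\frac{\pi_j^*(x+\beta)}{\pi_y^*(x+\beta)}+\sqrt{V_j(x+\beta)/K}\;g\cdot z_\beta\Big].$$

### 2.5 Variance-Only Adversarial Attacks

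Call $\beta$ *variance-only* if $\beta\in\mathcal N$ and $|\Pi x+\beta|=r$. Then $x+\beta$ is a rotation of $x$. By (I), the mean predictor and the bias are exactly the same at the two points. An independently retrained model also has the same output distribution at both.

Let $B\subset\mathcal N$ be a symmetric convex body contained in the Euclidean ball of radius $\theta r$. Put $w_B=r^{-1}\mathbb E\max_{\beta\in B}g\cdot\beta$.

**Theorem 5.** *For every $\alpha\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $\theta\le\delta$ and $\theta^2\sqrt d\le\delta(1+w_B)$. For all directions $z_0$ outside a set of measure at most $\alpha$, there is a finite set $T\subset B$ of variance-only perturbations such that every system satisfies*

$$\mathbb P_R(\exists\beta\in T:\text{ failure at }x+\beta)\ \ge\ \Phi\big(\Phi^{-1}(p_0)+w_B-\alpha(1+w_B)\big)-\alpha. \tag{4}$$

*The exceptional set does not depend on the system. It is empty if $B$ is a Euclidean ball.*

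For one model and a Euclidean ball, (4) also follows from spherical isoperimetry, as in [5, 8]. For an $\ell_\infty$ example, let $\mathcal N$ consist of $d$ coordinates, let $r=\sqrt d$, and let $B=[-\epsilon,\epsilon]^d$. Then $w_B=\epsilon\sqrt{2d/\pi}$, and the hypotheses only require $\epsilon$ to be small. So the linear calculation of [3], including its constant, is a lower bound for every system.

In the first two corollaries, $\theta\to0$, $\theta^2\sqrt d=o(w_B)$ and $w_B\to\infty$, and a set of directions of vanishing measure is excluded.

**Corollary I.** *Suppose that the members are i.i.d., (2) holds at $x$, and $w_B^2=o(K)$. With probability tending to one, some variance-only $\beta\in B$ satisfies*

$$|\hat F_K(x+\beta)-y|\ \ge\ |\bar f(x)-y|+(1-o(1))\,w_B\sqrt{V(x)/K}.$$

Thus the attack multiplies the variance term $V/K$ by $w_B^2$ and leaves the bias alone.

**Corollary II.** *Suppose that member $k$ gives a prescribed wrong answer at $x$ with $\mathbb P_R$-probability $p^{(k)}$, and that $w_B^2\ge(2+\alpha)\sum_k\log(1/p^{(k)})$ for a fixed $\alpha>0$. With probability tending to one, a single variance-only $\beta\in B$ makes all members give that answer.*

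**Corollary III.** *Suppose that the test distribution is rotation-invariant and $B$ is a Euclidean ball. The attack can be randomized, with no change in its overall success probability, so that $(x+\beta,y)$ has exactly the law of $(x,y)$.*

A detector that sees one input and is independent of the attacked models therefore has no advantage over guessing.

The last theorem allows perturbations of any size. Put

$$m=\frac{d-2}2,\qquad b_d=\frac{m^2}{e\,\Gamma(m+1)^{1/m}}=\frac d2-O(\log d).$$

**Theorem 6.** *Let $U\subset\mathbb S$ be a Borel set of positive measure, and let $p_0>0$. The system fails at $(I-\Pi)x+rz$ for a positive-measure set of $z\in U$, except with $\mathbb P_R$-probability at most*

$$\exp\Big[-\Big(\sqrt{b_d\,\sigma(U)^{1/m}}-\sqrt{\log(1/p_0)}\Big)_+^2\Big]. \tag{5}$$

In particular, independent random rotations of arbitrary Borel sets $A_1,\dots,A_K\subset\mathbb S$ intersect with high probability when $\prod_k\sigma(A_k)\ge e^{-(1/2-\alpha)d}$.

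## 3 Sharpness & Discussion

### 3.1 Linear Models Attain the Bounds

Let $u,u_1,\dots,u_K$ be independent and uniform on $\mathbb S$, and let $\bar u$ be the average of the $u_k$. The variable $K|\bar u|^2$ has mean $1$ and variance at most $2/d$. Hence, as $d\to\infty$, we can couple $\bar u$ with $g$ so that $\sqrt{dK}\,\bar u=(1+o_{\mathbb P}(1))\,g$, with a scalar factor.

*Theorems 2 and 5.* Let one model fail at $x+\beta$ exactly when $\sqrt d\,u\cdot z_\beta\ge t(x+\beta)$. Here $t$ is any rotation-invariant function of size $O(1+w)$. The density of $\sqrt d\,u\cdot z_\beta$ is proportional to $(1-s^2/d)^{(d-3)/2}$, and $w\le\theta\sqrt d=o(\sqrt d)$. It follows that $\kappa_\beta=t(x+\beta)+o(1+w)$. The coupling then gives equality in (1), up to the stated errors. The same argument with $w_B$ gives equality in (4), even if the attacker may use all of $B$.

*Theorems 3 and 4.* Take any bounded rotation-invariant functions $\bar f$ and $V$, with $V$ bounded away from zero. Set

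$$\hat f_k(x+\beta)=\bar f(x+\beta)+\sqrt{d\,V(x+\beta)}\;u_k\cdot z_\beta.$$

The coupling gives equality in (3), and in Theorem 4 for two classes. So (3) is the least vulnerability compatible with the given bias and variance functions.

*Theorem 6.* Let $U$ be a cap of fixed angle $\phi\le\pi/2$. Then $\sigma(U)^{1/m}\to\sin^2\phi$, and (5) has its threshold at $\log(1/p_0)=\frac d2\sin^2\phi$. Let member $k$ be wrong when $\sqrt d\,u_k\cdot z>t$, where $1\ll t\ll\sqrt d$. Unanimous failure has $\log(1/p_0)=(1+o(1))Kt^2/2$. It can occur in $U$ only if

$$t<\max_{z\in U}\sqrt d\,\bar u\cdot z=(\sin\phi+o_{\mathbb P}(1))\sqrt{d/K}.$$

This is the same threshold.

### 3.2 Scope

Assumption (I) cannot simply be dropped. A model that thresholds one fixed coordinate loses only $\epsilon$ of its margin under an $\ell_\infty$ attack. Convolutional architectures, Adam and $\ell_\infty$ adversarial training need not satisfy (I). It also matters that $V$ measures orientation, since a random constant function has variance but cannot be attacked.

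The theorems assert that attacks exist. They do not give an efficient way to find them, and a particular nonlinear model may be much more vulnerable than the bounds require.

## 4 Conclusion

For rotation-invariant learners, variance alone is enough to cause adversarial vulnerability. To leading order, no choice of nonlinearity or aggregation rule improves on a linear model with the same pointwise error probabilities. The variance-only attacks suggested in [1] exist, and their guaranteed strength is the Gaussian width of the perturbation set.

## 5 Broader Impact

Agreement among independently trained models does not certify that an input is safe. Neither does a test on the distribution of a single input. The results also show what a defense has to change: it must lower the pointwise failure probability to about $e^{-w^2/2}$, or break the rotational symmetry of training.

## 6 Theorems and Derivations

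### 6.1 The Heat Flow

Identify $\mathcal N$ with $\mathbb R^d$. Give antisymmetric matrices the inner product $J\cdot J'=\frac12\operatorname{tr}(J^\top J')$. The resulting norm dominates the operator norm. Equip $SO(d)^K$ with the corresponding bi-invariant metric, Laplacian $\Delta$ and heat semigroup $P_t=e^{t\Delta}$. Tangent vectors at $R$ are identified with tuples $(J_k)$ through the curves $(R_ke^{sJ_k})$. Write $Rz=(R_1z,\dots,R_Kz)$.

For $z\in\mathbb S$ and a Borel set $A\subset\mathbb S^K$ of measure $p>0$, let $N=P_t\mathbf 1\{Rz\in A\}$. For $t>0$ this function is smooth and takes values in $(0,1]$. It converges to the indicator in $L^2$ as $t\to0$, and uniformly to $p$ as $t\to\infty$.

The function $N$ is invariant under right multiplication by rotations that fix $z$. So $\Omega=\nabla\log N$ is orthogonal to their Lie algebra, and

$$\Omega_k=zv_k^\top-v_kz^\top,\qquad v_k=\Omega_k^\top z\perp z,\qquad(\partial_t-\Delta)\log N=|\Omega|^2=|v|^2. \tag{6}$$

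For two such gradients, attached to points $z$ and $z'$,

$$\Omega\cdot\Omega'=(z\cdot z')(v\cdot v')-\sum_k(z\cdot v_k')(z'\cdot v_k). \tag{7}$$

The last sum has no counterpart for Gaussian matrices. Controlling it is the main difficulty.

### 6.2 An Explicit Comparison Inequality

**Proposition 7.** *Let $z_0,z_1,\dots,z_n\in\mathbb S$ satisfy $|z_i-z_0|\le\theta$. For $1\le i\le n$, let $A_i\subset\mathbb S^K$ be a Borel set of measure $p_i$. Let $0<\varepsilon\le1/110$, $2\le c\le\varepsilon/\theta^2$ and $q>0$, and set*

$$\tau=\frac{c\,\theta^4\log n}{\varepsilon^2}+\frac{2q+1}c.$$

*Then*

$$\mathbb P_R(\exists i:Rz_i\in A_i)\ \ge\ \mathbb P\big(\exists i:\bar\Phi(g\cdot z_i)\le(e^{-\tau}p_i)^{1+110\varepsilon}\big)-3e^{-q}. \tag{8}$$

**Proof.** Discard the indices with $p_i=0$. Let $N_i,\Omega_i,v_i$ be as in Section 6.1 for $(z_i,A_i)$. Put

$$Z_i=g\cdot z_i,\qquad \xi_i=z_i-z_0,\qquad \rho_{ij}=z_i\cdot z_j\ge1-2\theta^2>0.$$

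Define the parameters

$$a=\frac{\varepsilon^2}{c\theta^4}\ge c,\quad \gamma=\frac ca\le1,\quad s=\frac\theta\varepsilon,\quad \eta=\frac1{1+110\varepsilon},\quad L=\frac{\log n}a+\frac{q+1/2}c.$$

Let $h$ be an independent copy of $g$. Add an index $0$ with $\omega_0=1$, $\Omega_0=0$ and $\xi_0=0$, and set

$$\omega_i=\big[N_i\,\bar\Phi(Z_i)^{-\eta}\,e^{s\,h\cdot\xi_i-L}\big]^a\ \ (i\ge1),\qquad W=\Big(\sum_{i\ge0}\omega_i\Big)^{-\gamma},\qquad \mu_i=\frac{\omega_i}{\sum_{j\ge0}\omega_j}.$$

Brackets $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to the probability weights $\mu$. The symbol $\mathbb E$ averages over $g$ and $h$, with $t$ and $R$ fixed. We show that $\Psi(t)=\mathbb E_R\mathbb EW$ is almost increasing.

**Step 1: the derivative.** As a function of the variables $\log N_i$, $W$ has first derivatives $-cW\mu_i$ and second derivatives $-cW[a\mu_i\delta_{ij}-(a+c)\mu_i\mu_j]$. These are bounded. By (6) and integration by parts on the group,

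$$\Psi'(t)=c\,\mathbb E_R(\mathcal Q-\mathcal M), \tag{9}$$

where

$$\mathcal M=\mathbb E\,W\langle|\Omega|^2\rangle,\qquad \mathcal Q=a\,\mathbb E\,W\big[\langle|\Omega|^2\rangle-(1+\gamma)|\langle\Omega\rangle|^2\big].$$

**Step 2: integration by parts in $g$.** Let $\lambda_j=\eta\varphi(Z_j)/\bar\Phi(Z_j)>0$. Fix $i\ge1$, the vector $h$, and the component of $g$ orthogonal to $z_i$. View $G=W\mu_i$ as a function of $Z_i$. Then

$$G'=aG\Big[\lambda_i-(1+\gamma)\sum_{j\ge1}\mu_j\rho_{ij}\lambda_j\Big],$$

and

$$\int\frac{G'}{\lambda_i}\,\varphi=\frac1\eta\int G'\,\bar\Phi=\frac1\eta\Big(\int G\varphi-G(-\infty)\Big).$$

The limit exists because every $Z_j$ tends to $-\infty$ with $Z_i$. Since $G\le\omega_i$, we have $G(-\infty)\le N_i^ae^{a(sh\cdot\xi_i-L)}$. Since $a^2s^2\theta^2=a/c$, the mean of this bound over $h$ is at most $N_i^ae^{a/(2c)-aL}\le N_i^ae^{-q}/n$.

Now average over the variables that were fixed. The terms containing $\lambda_j/\lambda_i$ have one sign, so Tonelli's theorem applies. We obtain

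$$a\,\mathbb E\,W\mu_i\Big[1-(1+\gamma)\sum_{j\ge1}\mu_j\rho_{ij}\frac{\lambda_j}{\lambda_i}\Big]\ \ge\ \frac1\eta\Big(\mathbb EW\mu_i-\frac{e^{-q}}nN_i^a\Big). \tag{10}$$

In (7), use $2v_i\cdot v_j\le|v_i|^2\lambda_j/\lambda_i+|v_j|^2\lambda_i/\lambda_j$ for the first term and the arithmetic–geometric mean inequality for the second. Since $z_j\cdot v_{ik}=(\xi_j-\xi_i)\cdot v_{ik}$, this gives

$$|\langle\Omega\rangle|^2\le\sum_{i,j\ge1}\mu_i\mu_j\Big[\rho_{ij}\frac{\lambda_j}{\lambda_i}|v_i|^2+\sum_k\big((\xi_j-\xi_i)\cdot v_{ik}\big)^2\Big].$$

Multiply (10) by $|v_i|^2$, which does not depend on $g$ or $h$, and sum over $i$. The result is

$$\mathcal Q\ge\eta^{-1}(\mathcal M-\mathcal B)-2\mathcal E, \tag{11}$$

where

$$\mathcal B=\frac{e^{-q}}n\sum_{i\ge1}N_i^a|\Omega_i|^2,\qquad \mathcal E=a\,\mathbb E\,W\sum_{i,j\ge1}\mu_i\mu_j\sum_k\big((\xi_j-\xi_i)\cdot v_{ik}\big)^2.$$

**Step 3: integration by parts in $h$.** For $i\ge0$ let $u_{ik}=\Omega_{ik}^\top z_0$, and let $\bar u=\langle u\rangle$. Then

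$$|u_i-v_i|\le\theta|\Omega_i|,\qquad |\bar u|^2\le\langle|\Omega|^2\rangle,\qquad \operatorname{Var}(u)\le\operatorname{Var}(\Omega).$$

Let $\bar\xi$ and $\Sigma$ be the mean and covariance matrix of $\xi$ under $\mu$. Define

$$\mathcal D=a\,\mathbb E\,W\operatorname{Var}(\Omega),\qquad \mathcal S=a\,\mathbb E\,W\sum_k\bar u_k^\top\Sigma\,\bar u_k.$$

Write $v_i=\bar u+(u_i-\bar u)+(v_i-u_i)$ and use $|\xi_j-\xi_i|\le2\theta$. This yields

$$\mathcal E\le6\mathcal S+12\theta^2\mathcal D+12a\theta^4\mathcal M. \tag{12}$$

To bound $\mathcal S$, consider the vector fields $X_k(h)=W^{1/2}\bar u_k$. They are smooth and bounded, with bounded derivatives. Writing $D$ for the Jacobian in $h$, we have

$$D\bar\xi=as\Sigma,\qquad DX_k=W^{1/2}\Big[as\big\langle(u_k-\bar u_k)\xi^\top\big\rangle-\frac{cs}2\,\bar u_k\bar\xi^\top\Big].$$

Let $\|X\|^2=\mathbb E\sum_k|X_k|^2$ and $\|DX\|^2=\mathbb E\sum_k|DX_k|_{\rm HS}^2$. By the Cauchy–Schwarz inequality,

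$$\|X\|\le\sqrt{\mathcal M},\qquad \|DX\|\le s\theta\Big(\sqrt{a\mathcal D}+\frac c2\sqrt{\mathcal M}\Big).$$

The Gaussian divergence $\delta X_k=h\cdot X_k-\operatorname{div}X_k$ satisfies the standard identities [20, Section 1.3]

$$\mathbb E[F\,\delta X_k]=\mathbb E[X_k\cdot\nabla F],\qquad \mathbb E(\delta X_k)^2=\mathbb E|X_k|^2+\mathbb E\operatorname{tr}\big((DX_k)^2\big).$$

Take $F=X_k\cdot\bar\xi$ and use $|\bar\xi|\le\theta$. Then

$$s\mathcal S=\sum_k\mathbb E\big[(X_k\cdot\bar\xi)\,\delta X_k-\bar\xi^\top(DX_k)X_k\big]\le\theta\|X\|\big(\|X\|+2\|DX\|\big).$$

Since $\theta/s=\varepsilon$, $c\theta^2\le\varepsilon$ and $a\theta^4=\varepsilon^2/c$, it follows that

$$\mathcal S\le2\varepsilon\mathcal M+2\varepsilon\sqrt{\mathcal M\mathcal D/c}\le3\varepsilon\mathcal M+\varepsilon\mathcal D/c.$$

Substituting in (12) gives $\mathcal E\le19\varepsilon\mathcal M+18\varepsilon\mathcal D/c$.

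Also $\mathcal D=\mathcal Q+c\,\mathbb EW|\langle\Omega\rangle|^2\le\mathcal Q+c\mathcal M$. If $\mathcal Q\le\mathcal M$, then $\mathcal D/c\le2\mathcal M$, and so $\mathcal E\le55\varepsilon\mathcal M$. In that case (11) gives

$$\mathcal Q-\mathcal M\ge-2\mathcal B. \tag{13}$$

If $\mathcal Q>\mathcal M$, then (13) holds trivially.

**Step 4: the endpoints.** We have $\frac d{dt}\mathbb E_RN_i^a=-a(a-1)\,\mathbb E_RN_i^a|\Omega_i|^2$. Hence $\int_0^\infty\mathbb E_R\mathcal B\,dt\le e^{-q}/(a(a-1))$. Since $a\ge c\ge2$, (9) and (13) imply

$$\Psi(0+)\le\Psi(\infty)+2e^{-q}.$$

At $t=0$, $W=1$ whenever none of the events $Rz_i\in A_i$ occurs. Thus $\Psi(0+)$ is at least the probability that none occurs.

At $t=\infty$, $N_i=p_i$. Suppose that the Gaussian event in (8) holds for an index $i=i(g)$. Then $W\le\omega_i^{-\gamma}\le e^{-c(\tau-L)-cs\,h\cdot\xi_i}$. Here $c(\tau-L)=q+\frac12$ and $cs\theta\le1$, so the mean of $W$ over $h$ is at most $e^{-q}$. Outside the Gaussian event we use $W\le1$. This proves (8). ∎

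### 6.3 Proof of Theorem 2

The rotated input $R_k(x+\beta)$ is a function of $R_kz_\beta$. So failure at $x+\beta$ has the form $Rz_\beta\in A_\beta$, and Proposition 7 applies.

Choose $A\ge1$ with $e^{-A^2/2}\le\alpha/2$. If some $\kappa_\beta\le-A$, the left side of (1) is at least $1-\alpha$ and we are done. Assume that all $\kappa_\beta>-A$.

The function $H=-\log\bar\Phi$ is convex and strictly increasing, with quadratic growth at $+\infty$. Suppose that $Z=g\cdot z_\beta$ satisfies $\kappa_\beta+\alpha(1+w)\le Z\le w+A$. Then

$$H(Z)-H(\kappa_\beta)\ge H\big(\alpha(1+w)-A\big)-H(-A)\ge c_1(1+w)^2,\qquad H(\kappa_\beta)\le C_1(1+w)^2,$$

for positive constants $c_1,C_1$ depending only on $\alpha$. Choose, in order:

- $\varepsilon\le1/110$ with $110\varepsilon C_1\le c_1/2$;
- $q$ with $3e^{-q}\le\alpha/2$;
- $c\ge2$ with $(2q+1)/c\le c_1/8$;
- $\delta$ with $c\delta^2\le\varepsilon$ and $c\delta^2/\varepsilon^2\le c_1/8$.

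Then $\tau\le c_1(1+w)^2/4$, and therefore $H(Z)\ge(1+110\varepsilon)(H(\kappa_\beta)+\tau)$. This is the Gaussian event in (8). Finally, Gaussian concentration gives $\mathbb P(\max_\beta g\cdot z_\beta>w+A)\le\alpha/2$. ∎

### 6.4 Proofs of Theorems 3 and 4

Let $G(g)=\max_\beta\big[\bar f(x+\beta)+\sqrt{V(x+\beta)/K}\,g\cdot z_\beta\big]$. We claim that, with probability tending to one,

$$\max_{\beta\in T}\hat F_K(x+\beta)\ge\mathbb EG-o(w/\sqrt K). \tag{14}$$

We first record a tail estimate. Let $S$ be a sum of $K$ independent centered variables $Y_k$, with $\mathbb Ee^{|Y_k|}$ uniformly bounded and with total variance $s^2$ of order $K$. For small $\lambda$, $\log\mathbb Ee^{\lambda S}=\lambda^2s^2/2+O(K|\lambda|^3)$. Since $w^2=o(K)$, we get $w^{-2}\log\mathbb Ee^{bwS/s}\to b^2/2$ for every real $b$. The Gärtner–Ellis theorem [21] shows that each tail of $S/(ws)$ beyond a level $b>0$ has probability $e^{-(b^2/2+o(1))w^2}$. Hence

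$$-\Phi^{-1}\big(\mathbb P(S>bws)\big)=(b+o(1))\,w. \tag{15}$$

By monotonicity, (15) is uniform for $b$ in bounded intervals of $\mathbb R$. It holds along every such sequence of sums, so it is uniform over them too.

Fix $\alpha>0$, and define failure as $\hat F_K>\mathbb EG-3\alpha w/\sqrt K$. Let $\beta=\beta(g)$ attain $G(g)$, and put $Z=g\cdot z_\beta$. By (2), $V\le2C$, so $G$ is $\sqrt{2C/K}$-Lipschitz. Thus, with probability tending to one,

$$G\ge\mathbb EG-\alpha w/\sqrt K,\qquad |Z|\le2w.$$

Let $m_k$ and $V_k$ be the mean and variance of $\hat f_k(R_k(x+\beta))$ over $R_k$. Below, $\bar f$ and $V$ are evaluated at $x+\beta$. Since $\beta(g)$ is independent of the members, Chebyshev's inequality gives, with probability tending to one,

$$\Big|\frac1K\sum_km_k-\bar f\Big|\le\frac{\alpha w}{\sqrt K},\qquad \sum_kV_k=(1+o(1))KV.$$

On these events, failure at $x+\beta$ is implied by

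$$\sum_k\big[\hat f_k(R_k(x+\beta))-m_k\big]>\sqrt{KV}\,Z-\alpha w\sqrt K.$$

By (15), $Z-\kappa_\beta\ge\alpha w/\sqrt{2C}-o(w)$. Apply Theorem 2 with an arbitrarily small parameter, and average over the members. The probability of failure somewhere in $T$ tends to one, which proves (14).

For Theorem 3, apply (14) to $\hat f$ and to $-\hat f$, and shift by $y$. The two Gaussian maxima have standard deviation $O(K^{-1/2})$. So the mean of the larger one exceeds the larger of their means by $o(w/\sqrt K)$.

For Theorem 4, apply (14) to $\hat\ell_j-\hat\ell_y$, and use $-\log\hat\pi_y\ge\log(1+\hat\pi_j/\hat\pi_y)$. ∎

### 6.5 Proof of Theorem 5 and Its Corollaries

Scale so that $r=1$. If $w_B\le\alpha$, take $T=\{0\}$. Otherwise let $\delta\to0$ with $\alpha$ fixed. Then $\sqrt\theta+\theta^2\sqrt d=o(w_B)$, and $d\to\infty$ because $w_B\le\theta\sqrt d$. Put $\iota=\alpha/5$.

Let $h_B(u)=\max_{\beta\in B}u\cdot\beta$, and let $b(u)$ be a measurable maximizer. Since $h_B$ is $\theta$-Lipschitz, $h_B(g)=(1+o_{\mathbb P}(1))w_B$. For uniform $z_0$ we also have $\mathbb E(b(g)\cdot z_0)^2\le\theta^2/d$. Hence, for all $z_0$ outside a set of measure $o(1)$,

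$$h_B(z_0)\ge\frac{w_B}{2\sqrt d},\qquad \mathbb P\big(|b(g)\cdot z_0|\le\sqrt{\theta/d}\big)=1-o(1).$$

For a Euclidean ball, these statements hold for every $z_0$ by symmetry.

For $|\lambda|\le\iota$, the point $\beta_\lambda=(1-\iota)b(g)+\lambda b(z_0)$ lies in $B$ and satisfies $g\cdot\beta_\lambda\ge(1-2\iota)h_B(g)$. On the event above,

$$|z_0+\beta_\lambda|^2-1=2\lambda h_B(z_0)+o(w_B/\sqrt d).$$

This changes sign between $\lambda=-\iota$ and $\lambda=\iota$. So some $\beta_\lambda$ is variance-only.

Let $T$ be a maximal set of variance-only perturbations in $B$ that contains $0$ and is $\iota$-separated in the norm of $B$. A volume comparison gives $|T|\le(3/\iota)^d$. With probability $1-o(1)$,

$$\max_{\beta\in T}g\cdot\beta\ge(1-3\iota)h_B(g)\ge(1-4\iota)w_B.$$

This maximum is always nonnegative, so $(1-\alpha)w_B\le w(T)\le w_B$. For small $\delta$, Theorem 2 therefore applies with parameter $\iota$. On $T$ we have $z_\beta=z_0+\beta$ and $\kappa_\beta=\kappa_0$. The probability of failure is thus at least

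$$\mathbb P\big(g\cdot z_0+(1-4\iota)w_B-\kappa_0\ge\iota(1+w_B)\big)-\iota-o(1),$$

which proves (4).

For Corollary I, let $\alpha\to0$ slowly. Then $T$ is small and $w(T)=(1-o(1))w_B$. Both $\bar f$ and $V$ are constant on $x+T$, so Theorem 3 gives the claim.

For Corollary II, use $p_0=\prod_kp^{(k)}$ and $\kappa_0\le\sqrt{2\log(1/p_0)}$ in (4).

For Corollary III, draw an independent uniform rotation $Q$. Attack the models $\hat f_k\circ Q^{-1}$ at $Qx$, and call the result $x''$, with $x''=Qx$ if the attack fails. Return $x'=Q^{-1}x''$. The rotated models and data have the original joint law and are independent of $Q$. So the success probability and the Euclidean budget are unchanged. Given $(x'',y)$, the point $x'$ is uniform on the rotation orbit of $x$. By invariance of the test distribution, $(x',y)$ has the law of $(x,y)$. ∎

### 6.6 Proof of Theorem 6

**Step 1: entropy forces gradients to differ.** Let $\mu$ be a probability measure on $\mathbb S$ with finite relative entropy $\mathcal H$ with respect to $\sigma$. Let $\Omega(z)$ have the form (6) at each $z$. We claim that

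$$\operatorname{Var}_\mu(\Omega)\ge\frac{b_d}m\,e^{-\mathcal H/m}\,\langle|\Omega|^2\rangle. \tag{16}$$

Let $Y$ be the squared distance from $z$ to a fixed two-dimensional subspace. Under $\sigma$ it has density $my^{m-1}$ on $[0,1]$, so $\int e^{-\lambda Y}d\sigma\le\Gamma(m+1)\lambda^{-m}$. The variational formula for entropy gives

$$\mathcal H\ge-\lambda\langle Y\rangle+m\log\lambda-\log\Gamma(m+1).$$

Taking $\lambda=m/\langle Y\rangle$ yields $\langle Y\rangle\ge(b_d/m)e^{-\mathcal H/m}$.

For an antisymmetric $J$ of norm one, $J^\top J$ is a convex combination of projections onto two-dimensional subspaces. Also $|J\cdot\Omega_k(z)|\le|Jz|\,|\Omega_k(z)|$. Hence

$$(J\cdot\langle\Omega_k\rangle)^2\le\Big(1-\frac{b_d}me^{-\mathcal H/m}\Big)\langle|\Omega_k|^2\rangle.$$

Maximizing over $J$ and summing over $k$ proves (16).

**Step 2: a maximum principle.** Failure in direction $z$ is an event $Rz\in A$, for a single set $A$ of measure $p_0$. Let $N(t,R,z)$ be its heat flow. Fix $\eta\in(0,1)$ and put $c=1/\eta-1$. For $a>0$ define

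$$F(a,t,R)=\frac1a\Big[\log\int_UN^a\,d\sigma+m+m\log\frac{a\eta b_d}m\Big],\qquad G=1-e^{-cF}.$$

Let $\mu$ be proportional to $N^a\mathbf 1_U\,\sigma$. Direct differentiation gives

$$\partial_aF=\frac{\mathcal H-m\log(a\eta b_d/m)}{a^2},\qquad \nabla F=\langle\Omega\rangle,\qquad(\partial_t-\Delta)F=\langle|\Omega|^2\rangle-a\operatorname{Var}_\mu(\Omega).$$

Wherever $\partial_aF=0$, (16) implies $(\partial_t-\Delta)F\le-c|\nabla F|^2$, and hence $(\partial_t-\Delta)G\le0$.

Since $N\le1$, we have $F\le a^{-1}[m+m\log(a\eta b_d/m)]$. This bound is nonpositive for $a\le a_0:=m/(e\eta b_d)$ and tends to $0$ as $a\to\infty$. Therefore $G^*(t,R)=\sup_aG(a,t,R)_+$ is continuous. We claim that

$$G^*(t_1,\cdot)\le P_{t_1-t_0}G^*(t_0,\cdot)\qquad(0<t_0<t_1). \tag{17}$$

If not, then for some $\iota>0$ the function $G-P_{t-t_0}G^*(t_0,\cdot)-\iota(t-t_0)$ has a positive supremum over $a>0$, $t\in[t_0,t_1]$ and $R$. The bound on $F$ shows that the supremum is attained, necessarily at a time $t>t_0$. At that point $\partial_aF=0$ and $(\partial_t-\Delta)G\ge\iota$, a contradiction.

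**Step 3: the endpoints.** Let $E$ be the event that $\sigma\{z\in U:Rz\in A\}=0$. On $E$, the quantity $I=\int_UN\,d\sigma$ tends to zero in probability as $t\to0$. For $a\ge a_0$ we have $\int_UN^a\,d\sigma\le I^{\min(a_0,1)}$. Together with the bound on $F$ for large $a$, this shows that $G^*\to0$ in probability on $E$. Since $G^*\le1$,

$$\limsup_{t\to0}\mathbb E_RG^*\le1-\mathbb P_R(E).$$

Put $M=b_d\,\sigma(U)^{1/m}$ and $\Lambda=\log(1/p_0)$. For $a=m/(\eta M)$, we have $F\to\eta M-\Lambda$ as $t\to\infty$. Integrating (17) over $R$ now gives

$$\mathbb P_R(E)\le\exp\big[-(1/\eta-1)(\eta M-\Lambda)\big].$$

If $0<\Lambda<M$, the choice $\eta=\sqrt{\Lambda/M}$ proves (5). If $\Lambda=0$, then $\mathbb P_R(E)=0$. If $\Lambda\ge M$, the bound is trivial. ∎
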